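# A Short Proof of Truthfulness for Conditional-Posted Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conditional-Posted Price (C-PoP) mechanism of Kudva, Dowling and Aswani sells identical items at one price, computed from the bids of those predicted not to collude. Their main theorem says that, when the prediction is correct, truthful bidding is a dominant strategy for every non-colluder and for the coalition. We prove this theorem in two paragraphs, with no auxiliary lemma and no case analysis. The key observation is that any bid earning a non-colluder positive utility produces exactly the same outcome as the truthful bid. The argument also covers misclassified non-colluders and all the proposed variants of the mechanism.

## 1 Introduction

The Vickrey auction (Vickrey, 1961) is truthful for individuals, but a coalition can lower its price by withholding demand. A posted price cannot be lowered, but when items are rationed by lottery, a coalition can improve its odds by overbidding. Kudva et al. (2025) address both problems with a classifier that labels the colluders. Their C-PoP mechanism computes a price from the remaining bids, serves those bidders first, and offers the leftover items to the colluders at the same price.

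Non-colluders thus help to set the price that they pay, so truthfulness requires proof. It is Theorem 4.3 of Kudva et al., the property around which the mechanism is designed, and it is the subject of this paper.

### 1.1 Truthfulness via Ranks

For non-colluders, the original proof follows the rank of a bid relative to the stage at which the pricing oracle stops. A two-part lemma describes the effect of raising a bid: the first part treats bids that the oracle has not read, and the second bounds the new stopping stage and price for bids that it has read. Four cases then compare utilities, according to the direction of the misreport and the applicable part of the lemma. Our observation is closest to the first part of that lemma.

### 1.2 Clock Auctions and Posted Prices

The principle that a winner's bid should not affect the winner's price goes back to Vickrey (1961), and appears as bid-independence in Goldberg et al. (2006). The C-PoP oracle reads bids from the bottom up, as a deferred-acceptance clock auction does. Such auctions learn only that a winner's value clears the final price (Milgrom and Segal, 2020), and they are obviously strategyproof (Li, 2017). We borrow this idea of winner privacy, but none of the theorems. Applying them would require constructing a clock implementation of C-PoP and verifying its equivalence, and their guarantees for groups do not allow side payments.

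Goldberg and Hartline (2005) identified posted prices as the way to resist side payments. Our treatment of the coalition is the posted-price argument of Kudva et al., written in terms of the number of items won.

### 1.3 Contributions and Outline

Section 2 gives the model. Section 3 describes C-PoP and states the theorem, which is proved in Section B.1.

Two choices shorten the proof. We compare bids with the final price, so that ranks need not be tracked and overbids and underbids are treated alike. We also start from the run on the *misreport*, so that only runs in which the bidder wins matter. We therefore never study how the price or the stopping stage moves: in the one comparison we make, neither does.

Kudva et al. also state two welfare bounds under misclassification. These are separate from the truthfulness theorem, and Section A records what we can say about them. The bound on non-colluder welfare is false as stated. The bound on total welfare fails if valuations may have atoms, and for continuous distributions we prove it only in part.

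## 2 Auction and Bidder Model

There are $r$ identical items. The unit-demand bidders are partitioned into non-colluders $\mathsf N$ and colluders $\mathsf C$. Bidder $i$ has valuation $v_i\ge 0$ and bids $b_i\ge 0$.

For a set of bidders $\mathsf S$, let $b^{\mathsf S}_k$ and $v^{\mathsf S}_k$ be its $k$-th largest bid and valuation. These are counted with multiplicity and set to $0$ when $k>|\mathsf S|$. Deleting the top $k$ bids leaves the sorted list
$$\overline{\mathsf B^{\mathsf S}_k}=(b^{\mathsf S}_{k+1},b^{\mathsf S}_{k+2},\dots).$$

**Definition 2.1 (Non-Colluding Bidders).** A bidder $i\in\mathsf N$ has utility $v_i-p$ on winning at price $p$, and $0$ on losing.

**Definition 2.2 (Colluding Bidders).** The coalition chooses its bids jointly, pools its payments, and passes the items it wins to the members who value them most. Winning $t$ items at price $p$ gives it utility $\sum_{j=1}^{t}(v^{\mathsf C}_j-p)$.

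**Definition 2.3 (Truthfulness).** A mechanism is *ex-post dominant-strategy incentive-compatible (DSIC)* for a bidder, or for the coalition, if truthful bidding maximizes its utility for all bids of the others and every value of the mechanism's random seed.

## 3 C-PoP Mechanism

### 3.1 Mechanism Design

We restate the mechanism of Kudva et al. A bidder *qualifies* if their bid is strictly above the price.

**Algorithm 1 (C-PoP).**

1. Obtain a price $p^*$ by running the oracle on the bids of $\mathsf N$.
2. Sell at price $p^*$ to as many qualifying members of $\mathsf N$ as the $r$ items allow.
3. Sell at price $p^*$ to as many qualifying members of $\mathsf C$ as the remaining items allow.

Excess demand is resolved by a lottery. Its result depends only on the qualifying set, the number of available items, and a seed drawn independently of the bids.

The dynamic programming (DP) oracle uses an objective $M$ chosen by the auctioneer. Let $p_k$ maximize $M(p,\overline{\mathsf B^{\mathsf N}_k})$ over $p\ge b^{\mathsf N}_{k+1}$, with a fixed rule for ties, and let $M_k$ be the maximum. Set
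$$J_0=M_0,\qquad J_k=\max\bigl\{M_k,\ \mathbb E[J_{k-1}\mid \overline{\mathsf B^{\mathsf N}_k}]\bigr\}.$$
The expectation is taken under the auctioneer's prior, so it is a fixed function of $\overline{\mathsf B^{\mathsf N}_k}$.

**Algorithm 2 (DP Oracle).** Visit the stages $k=r,r-1,\dots,0$ in order. Stop at the first stage with $k=0$ or $M_k\ge\mathbb E[J_{k-1}\mid\overline{\mathsf B^{\mathsf N}_k}]$. Call this stage $k^*$ and return $p^*=p_{k^*}$.

We use only the following features of this definition:

> **(P)** The price $p_k$ and the decision to stop at stage $k$ depend on the bids only through $\overline{\mathsf B^{\mathsf N}_k}$, and $p_k\ge b^{\mathsf N}_{k+1}$.

### 3.2 Truthfulness with Perfect Classification

By (P), every bid that the oracle reads is at most the final price. A bid above that price can therefore be moved anywhere else above it without effect. When a non-colluder earns positive utility, both their bid and their valuation lie in this range. The coalition, for its part, controls only the number of items it buys, and truthful bidding selects the best number.

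**Theorem 3.1 (C-PoP Truthfulness; Kudva et al., Theorem 4.3).** *Suppose $\mathsf N$ and $\mathsf C$ are correctly specified. Then C-PoP with the DP oracle is ex-post DSIC for every non-colluder and for the coalition.*

The objective, the prior and the numbers of bidders are arbitrary, and bids may be tied.

### 3.3 C-PoP with Misclassified Bidders

Now let the mechanism run on predicted sets $\widehat{\mathsf N}=\mathsf N_{\mathrm T}\cup\mathsf C_{\mathrm F}$ and $\widehat{\mathsf C}=\mathsf N_{\mathrm F}\cup\mathsf C_{\mathrm T}$. The subscripts $\mathrm T$ and $\mathrm F$ mark correctly and incorrectly labeled bidders. Our argument preserves the entire outcome, so it also applies to a non-colluder who is sent to the lottery in step 3.

**Proposition 3.2 (Kudva et al., Proposition 4.4).** *Under any classification, C-PoP with the DP oracle is ex-post DSIC for every non-colluder, and $p^*\ge b^{\mathsf N_{\mathrm T}}_{r+1}$.*

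### 3.4 Simplified Variants of C-PoP

Kudva et al. also propose greedy, conditional and unconditional stopping rules, minorants of the objective, and the choice $p_k=b^{\mathsf N}_{k+1}$. Each satisfies (P), so both results hold for these variants with the same proofs.

## 4 Conclusion

C-PoP is truthful because its oracle never reads a bid above the price it returns, and because the coalition affects neither its price nor its supply. The optimality of the dynamic program plays no role. It remains to decide whether the total welfare bound of Kudva et al. holds for all continuous distributions.

## References

A. V. Goldberg and J. D. Hartline. Collusion-resistant mechanisms for single-parameter agents. In *Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms*, 2005.

A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright. Competitive auctions. *Games and Economic Behavior*, 55(2):242–269, 2006.

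S. Kudva, E. Dowling, and A. Aswani. Collusion-resistant auction design using side information. arXiv:2511.12456, 2025. Our numbering follows the version with this title.

S. Li. Obviously strategy-proof mechanisms. *American Economic Review*, 107(11):3257–3287, 2017.

P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 128(1):1–31, 2020.

W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16(1):8–37, 1961.

# Supplementary Materials

## A Additional Results

Nothing in this section is used in Section B.

The welfare bounds of Kudva et al. concern the following setting. Valuations are i.i.d. with distribution function $F$, the objective $M$ is conditional expected welfare, $|\mathsf N_{\mathrm T}|\ge r+1$, and non-colluders bid truthfully. The coalition knows all valuations and follows their Algorithm 3: some number of the lowest members of $\mathsf C_{\mathrm F}$ bid zero, some members of $\mathsf C_{\mathrm T}$ overbid, and the rest bid truthfully. It picks the best such plan among those whose price is at most the price under truthful bidding.

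The *benchmark* is truthful C-PoP with $\mathsf C_{\mathrm F}$ removed, and we mark its quantities with a subscript $0$. Their Theorem 4.7 asserts that
$$\mathbb E[W]\ \ge\ \mathbb E[W_0]-|\mathsf N_{\mathrm F}|\cdot\mathbb E\bigl[(v^{\mathsf N_{\mathrm F}}_1-v^{\mathsf N_{\mathrm T}}_{r+1})^+\bigr],\tag{1}$$
where $W$ is the total value of the allocated items. Their Theorem 4.9 asserts the same inequality with only the non-colluders' items counted.

### A.1 Limits of the Welfare Bounds

**Proposition A.1.** *(a) For non-colluder welfare, (1) fails with uniform valuations. (b) For total welfare, (1) fails for a distribution with one atom.*

*Proof.* Take $\widehat{\mathsf C}=\emptyset$, $|\mathsf N_{\mathrm T}|=r+1$ and $|\mathsf C_{\mathrm F}|=1$. The last term of (1) vanishes. The objective, given by equation (3) of Kudva et al., reduces to
$$M(p,\overline{\mathsf B^{\widehat{\mathsf N}}_k})=\frac{k\,\mathbb E[V\mathbf 1(V>p)]}{1-F(b^{\widehat{\mathsf N}}_{k+1})},\qquad V\sim F.$$
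Both distributions below have an interval as support, so almost surely $p_r=b^{\widehat{\mathsf N}}_{r+1}$ is the unique maximizer at stage $r$.

(a) Let $r=1$ and let $F$ be uniform on $[0,1]$. Stage $0$ is worth nothing, so the oracle stops at stage $1$ and C-PoP is a second-price auction. The colluder wins exactly when their valuation is the largest of the three. Expected non-colluder welfare is $\frac23\cdot\frac34=\frac12$, against $\frac23$ in the benchmark.

(b) Let $r=2$ and $a=1.001$. A valuation is uniform on $[1,a)$ with probability $\frac12$, equal to $a$ with probability $\frac14$, and uniform on $(a,1.002]$ with probability $\frac14$. Stopping at stage $2$ is worth at least $2$ and continuing is worth at most $1.002$, so the price is the third-highest bid.

Let $x_1\ge x_2\ge x_3$ be the valuations in $\mathsf N_{\mathrm T}$ and $z$ the colluder's valuation. Almost surely, ties occur only at $a$. The benchmark sells $2-\mathbf 1(x_2=x_3)-\mathbf 1(x_1=x_3)$ items, with mean $2-\frac4{64}-\frac1{64}$.

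If $z\le a$, the colluder cannot increase sales. Indeed, the benchmark sells fewer than two items only when $x_2=x_3=a$, and then a further bid of at most $a$ changes nothing.

If $z>a$, then $2-\mathbf 1(x_1=x_2)$ items are sold, with mean $2-\frac7{64}$. To see this, note that for $z>x_2$ the colluder strictly prefers to bid truthfully and wins at price $x_2$. For $z<x_2$, we have $x_1>x_2>a$, and both of these bidders win under either plan.

Expected sales thus fall by at least $\frac14\cdot\frac2{64}=\frac1{128}$. Welfare exceeds the number of items sold by an amount in $[0,0.004]$. Hence $\mathbb E[W]-\mathbb E[W_0]\le 0.004-\frac1{128}<0$. ∎

Kudva et al. derive their objective for continuous $F$, and part (b) does not refute Theorem 4.7 under that reading. It does show that one step of their proof, that complete withdrawal of $\mathsf C_{\mathrm F}$ is the worst case, needs an argument that uses continuity.

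### A.2 A Partial Welfare Bound

**Proposition A.2.** *Let $F$ be continuous. Fix the valuations and average total welfare over the lottery. Let $p$ be the price under the coalition's plan and $\ell$ the number of unsold items. If $p\ge p_0$, then*
$$W\ \ge\ W_0-\sum_{i\in\mathsf N_{\mathrm F}}(v_i-v^{\mathsf N_{\mathrm T}}_{r+1})^+-(p\ell-p_0\ell_0).$$

*Proof.* Welfare is revenue plus the utilities of $\mathsf N_{\mathrm T}$, the coalition and $\mathsf N_{\mathrm F}$. We compare these terms with the benchmark.

At most $r$ members of $\widehat{\mathsf N}$ qualify, so all who qualify are served. Revenue plus the utility of $\mathsf N_{\mathrm T}$ is therefore
$$\sum_{j=1}^r\max\{v^{\mathsf N_{\mathrm T}}_j,p\}-p\ell.$$
The same formula holds in the benchmark, and the sum is non-decreasing in $p$.

Under a continuous i.i.d. prior, stage $k$ depends on the bids only through the $(k+1)$-th largest. The plan in which $\mathsf C_{\mathrm F}$ bids zero and nobody overbids therefore has price $p_0$. It is available because $p_0\le p$, so the coalition earns at least its benchmark utility.

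Finally, each $i\in\mathsf N_{\mathrm F}$ has non-negative utility, and has benchmark utility at most $(v_i-p_0)^+\le(v_i-v^{\mathsf N_{\mathrm T}}_{r+1})^+$. Adding the three comparisons proves the claim. ∎

The last comparison is the one Kudva et al. use for false positives. When $\mathsf C_{\mathrm F}=\emptyset$, we have $p=p_0$ and $\ell\le\ell_0$, so (1) follows for total welfare. For continuous $F$ and general $\mathsf C_{\mathrm F}$, we neither prove nor refute it.

## B Missing Proofs

### B.1 Proof of Theorem 3.1

**Non-colluders.** Fix $i\in\mathsf N$, the other bids and the seed. Winners pay less than they bid, so bidding $v_i$ gives non-negative utility. It therefore suffices to consider a bid $b_i$ that gives positive utility. Let $(k^*,p^*)$ be the oracle's output under this bid. Since $i$ wins and gains, both $b_i$ and $v_i$ exceed $p^*$. By (P), every entry of $\overline{\mathsf B^{\mathsf N}_{k^*}}$ is at most $p^*$. Replacing $b_i$ by $v_i$ alters only the part of the sorted list above $p^*$, so it leaves $\overline{\mathsf B^{\mathsf N}_{k}}$ unchanged for every $k\ge k^*$. By (P) again, the oracle repeats its decisions at stages $r,\dots,k^*$ and returns $p^*$. The same bidders qualify, so the allocation and payments are the same. Thus $v_i$ earns exactly as much as $b_i$.

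**Colluders.** Fix the bids of $\mathsf N$ and the seed. These determine the price $p^*$ and the number $s$ of items left for step 3. Let $d$ be the number of colluders with valuation above $p^*$. Whatever it bids, the coalition receives some number $t\le\min\{s,|\mathsf C|\}$ of items and has utility $\sum_{j=1}^t(v^{\mathsf C}_j-p^*)$. The terms with $j\le d$ are positive and the others are non-positive, so $t=\min\{s,d\}$ is optimal. Truthful bidding obtains exactly this many items. ∎

### B.2 Proof of Proposition 3.2

The first paragraph of Section B.1 applies with the lists $\overline{\mathsf B^{\widehat{\mathsf N}}_k}$ in place of $\overline{\mathsf B^{\mathsf N}_k}$. If $i\in\widehat{\mathsf C}$, these lists are unchanged simply because they do not involve the bid of $i$. For the price, (P), $k^*\le r$ and $\mathsf N_{\mathrm T}\subseteq\widehat{\mathsf N}$ give
$$p^*\ \ge\ b^{\widehat{\mathsf N}}_{k^*+1}\ \ge\ b^{\widehat{\mathsf N}}_{r+1}\ \ge\ b^{\mathsf N_{\mathrm T}}_{r+1}.\qquad ∎$$
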